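# The Price of Strategic Model Choice in Data Acquisition Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study firms that compete for error-based market share and choose their learning algorithms strategically. We assume a common prior, and that the error of a model is its distance to the target in a known metric. The learning problem is otherwise arbitrary. For two firms whose data permit expected errors $B_1\le B_2$, we prove that in every Nash equilibrium the consumers' expected error is $O(B_1^{\gamma}B_2^{1-\gamma})$. Here $\gamma=\min\{1,a^2\}/(a^2+a+1)$ and $a$ is the competition exponent. The bound is tight in the worst case for every $a>0$. Thus competition guarantees consumers the quality within reach of the weaker firm, but at best the cube root of the stronger firm's advantage. For i.i.d. data, $a\ge1$ and learning rates $m^{-r}$ with $0<r\le1$, we determine the worst-case loss from strategic model choice up to a logarithmic factor. We also give guarantees for many firms and for data sold by the unit.

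## 1 Introduction

A firm with more data can build a better model. Whether it *will* is a separate matter, because a firm is paid for beating its rivals rather than for being accurate. Arguments that a concentration of data benefits consumers need the two objectives to agree, at least roughly. We ask how closely they agree.

Dong, Elzayn, Jabbari, Kearns and Schutzman [4] introduced a game in which two firms acquire data, build models, and split a market in proportion to $\mathrm{err}^{-a}$. For $a=1$, these are the shares generated by a customer who changes firms after each mistake. To analyze the game, they let each firm build its most accurate model and replace its error by a learning rate $m^{-r}$. They conclude that consumers want new data to go to the firm that already has more. However, error is random, and market share is a nonlinear function of it. The most accurate model need not be a best response.

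We keep their market shares and their welfare measure, and let a firm use any algorithm on its private data. We assume a common prior, and that error is a distance to the target in a known metric or squared metric. Let $B_i$ be the least expected error that Firm $i$ can achieve. We call Firm 1 the *leader* and Firm 2 the *laggard*, so that $B_1\le B_2$.

In Section 3.1 we show that the worst-case consumer error in a duopoly equilibrium is of order
$$B_1^{\gamma}B_2^{1-\gamma},\qquad \gamma=\frac{\min\{1,a^2\}}{a^2+a+1}.$$
For comparably informed firms, competition therefore costs only a constant factor, whatever the learning problem. For unequal firms, the guarantee depends mostly on the laggard. The exponent takes the same value at $a$ and $1/a$, and peaks at $1/3$ when $a=1$. In Section 3.2 we prove that no scale-free share rule improves on $1/3$. We also show that, contrary to the ranking in [4], consumers can prefer by an unbounded factor that new data go to the laggard.

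The loss comes from a feedback between the two choices. A modestly accurate model earns the laggard little, so it bets on a long shot and is usually far off. The leader then wins the usual states with little effort. It tunes its model to the rare states in which the laggard is a threat, at the expense of everyday accuracy.

Section 3.3 treats the learning rates of [4]: i.i.d. data, Bayes error at most $m^{-r}$ with $0<r\le1$, a metric, and $a\ge1$. Here the leader can use its own data to simulate the laggard, and the exponent changes. Consumers are guaranteed the leader's rate, up to a logarithmic factor, exactly when $a\le2$ and $ra(a+1)\le1$.

Section 4 treats many firms and divisible data. With $N$ firms, consumer error is $O(N^{1/(1+a)})$ times the average Bayes error, and this exponent is sharp. When data is sold at unit price $p$, $a\ge1$, and a high-probability rate $m^{-r}$ with $r<1$ is available, every duopoly equilibrium has consumer error $O(p^r)$.

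Our lower bounds use artificial problems. They determine what can be guaranteed in general, and do not say that a typical learning task behaves this badly.

### 1.1 Related Work

Immorlica et al. [8] introduced duels between algorithms and asked how far competition pushes them from the optimum. Ben-Porat and Tennenholtz [1] showed that competing predictors need not minimize risk. Feng et al. [5] showed, for normal errors, that competitors prefer variance to bias. Jagadeesan et al. [9] computed equilibrium welfare for classifiers that know the population, and found that it can fall when Bayes risk improves. In the last three works each user compares predictions on her own input, whereas our users respond to overall error. We know of no earlier equilibrium guarantee for arbitrary learning problems with private data.

Mansour et al. [11] found an inverted-U relation between competition and the quality of bandit algorithms. Ginart et al. [7] observed that too many competing predictors can harm users. Our exponents give worst-case counterparts of both effects. Gambling and hedging are known from forecasting contests [10, 12], where one remedy is to redesign the contest [6].

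Our basic argument uses a deviation to a benchmark, as in smoothness proofs [13]. Its use of the triangle inequality resembles metric distortion in voting, where equilibria of the pairwise majority game have constant distortion [3]. In that game the two players have the same information. Our examples hide information by standard secret sharing [14].

## 2 Framework

### 2.1 Learning Problems

A *learning problem* has a set $\mathcal H$ of models, a state $\theta$ drawn from a common prior, and a target $h^*\in\mathcal H$ determined by $\theta$. The firms know a symmetric function $d:\mathcal H^2\to[0,1]$ with $d(h,h)=0$ and, for some $\kappa\ge2$,
$$d(f,h)\le\kappa\max\{d(f,g),d(g,h)\}\quad\text{for all }f,g,h.\tag{1}$$
The error of a model is $\mathrm{err}(h)=d(h,h^*)$. All spaces are standard Borel and all maps are measurable.

A metric satisfies (1) with $\kappa=2$. An example is realizable classification with a known input distribution, where $d$ is the probability of disagreement. A squared metric satisfies (1) with $\kappa=4$. This covers excess squared loss in bounded regression with a known input distribution.

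Firm $i$ privately observes data $s_i$. Unless stated otherwise, the joint law of the state and the firms' data is arbitrary. The *Bayes error* $B_i$ is the infimum of $\mathbb E\,\mathrm{err}(g(s_i))$ over maps $g$. We say that the data are *i.i.d.* if Firm $i$ holds $m_i$ points, and all points of all firms are independent and identically distributed given $\theta$. We then write $B_i=B(m_i)$.

### 2.2 Error-Based Market Share

If $N\ge2$ firms have errors $e_1,\dots,e_N$, then Firm $i$ has market share
$$\mu_i=\frac{e_i^{-a}}{\sum_j e_j^{-a}},\qquad a>0.$$
If some errors are zero, those firms split the market equally. For $N=2$ this is the rule of [4].

Let $\mu_i(y)$ be the share of Firm $i$ when its error is changed to $y$ and the other errors are fixed. It is nonincreasing in $y$. If $y>0$ and $y'\le y/2$, then
$$\mu_i(y')-\mu_i(y)\ \ge\ (1-2^{-a})\,\mu_i(y')\,(1-\mu_i(y)).\tag{2}$$
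Indeed, if all rivals have positive error, the left side equals $(1-(y'/y)^a)\mu_i(y')(1-\mu_i(y))$. Otherwise $\mu_i(y)=0$.

### 2.3 The Structure of the Game

Each firm simultaneously chooses a randomized map from its data to a model $h_i$, whose error is $e_i$. Its utility is its expected share. *Equilibrium* means Nash equilibrium. One exists when the sets of models and possible data are finite. Our upper bounds apply to every equilibrium that exists.

Consumer welfare, as defined in [4], is one minus the *consumer error*
$$\mathrm{CE}=\mathbb E\,W,\qquad W=\sum_i\mu_ie_i.$$
If $N=2$ and $a\ge1$, then $W\le2\min_i e_i$. Firms that simply minimized expected error would therefore give $\mathrm{CE}\le2B_1$.

Some assumption like (1) is needed. Suppose that two firms without data choose between a model whose error is always $\varepsilon$, and one whose error is $0$ with probability $2/3$ and $1$ otherwise. It is an equilibrium for both to choose the second. Then $\mathrm{CE}=1/3$, although $B_i\le\varepsilon$.

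The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $a$, $\kappa$ and, when present, the learning rate $r$. We write $\gamma_0=1/(a^2+a+1)$.

## 3 Consumer Welfare in Equilibrium

### 3.1 A Guarantee for Every Learning Problem

**Theorem 1.** *Let $N=2$, $a>0$ and $\gamma=\min\{1,a^2\}\gamma_0$.*

1. *In every learning problem with $B_1\le B_2$, every equilibrium has $\mathrm{CE}\lesssim B_1^\gamma B_2^{1-\gamma}$. If $d$ is a metric and $a\ge1$, the constant is at most $160$.*
2. *There are problems with a metric $d$, i.i.d. data and arbitrarily large $B_2/B_1$ whose unique equilibrium has $\mathrm{CE}\gtrsim B_1^\gamma B_2^{1-\gamma}$.*

We prove part 1 here, using two lemmas that hold for any $N$. Fix an equilibrium. Give each firm a *benchmark* $g_i=g_i(s_i)$ with error $\beta_i$, and define
$$Y_i=\max\{\beta_i,\ e_i(1-\mu_i)\,\mu_i(\beta_i)\}.$$
The second term is large when the firm has a large error and could gain share by using its benchmark. Equilibrium limits how often this happens.

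**Lemma 1.** $\mathbb EY_i\le\big(\kappa+\kappa^2/(1-2^{-a})\big)\,\mathbb E\beta_i$.

*Proof.* Let $D=d(h_i,g_i)$ and $G=\mu_i(\beta_i)-\mu_i(e_i)$. The firm knows $D$, so it can deviate by switching to $g_i$ with probability $D$. Hence $\mathbb E[DG]\le0$.

If $G<0$, then $\beta_i>e_i$, and (1) gives $D\le\kappa\beta_i$. Since $G\ge-1$,
$$\mathbb E[DG^+]\le\mathbb E[DG^-]\le\kappa\,\mathbb E\beta_i.$$
If $e_i\le\kappa\beta_i$, then $Y_i\le\kappa\beta_i$. Otherwise (1) gives $e_i\le\kappa D$, and (2) applies with $y=e_i$ and $y'=\beta_i$. In both cases $Y_i\le\kappa\beta_i+\kappa DG^+/(1-2^{-a})$. Take expectations. ∎

Let $R=(\sum_je_j^{-a})^{-1/a}$, with $R=0$ if some error is zero. If $R=0$, then $W=0$. Otherwise $R\le e_i$ and $\mu_i=(R/e_i)^a$ for every $i$.

**Lemma 2.** *Whenever $R>0$, the following hold.*

1. *If $\mu_i\le1/2$, then $e_iR^a\le(4Y_i)^{1+a}$. In particular, $R\le4Y_i$.*
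2. *$R\le4\max\{Y_1,\ Y_1^{\gamma_0}Y_2^{1-\gamma_0}\}$.*
3. *If $a\ge1$, then $W\le N^{1/a}R$. If $a<1$, then $W\le2^{1/a}R+4R^{a^2}\sum_iY_i^{1-a^2}$.*

*Proof.* For every firm,
$$\mu_i(\beta_i)\ge\frac1{1+(\beta_i/R)^a}\ge\tfrac12\min\{1,(R/Y_i)^a\}.\tag{3}$$

(1) If $\mu_i\le1/2$, then $Y_i\ge\frac14e_i\min\{1,(R/Y_i)^a\}$. If $Y_i\le R$, this gives $R\le e_i\le4Y_i$. Otherwise it gives $e_iR^a\le4Y_i^{1+a}$. Either conclusion implies the claim.

(2) By part 1, we may assume that $\mu_1>1/2$ and $R>Y_1$. Then $\mu_1(\beta_1)\ge1/2$ by (3). Also $1-\mu_1\ge\mu_2=(R/e_2)^a$. Applying part 1 to Firm 2,
$$Y_1\ge\frac{R^{1+a}}{2e_2^a}\ge\frac{R^{1+a+a^2}}{2(4Y_2)^{a+a^2}}.$$
Rearranging proves the claim.

(3) For $a\ge1$, Jensen's inequality gives $W\le(\sum_i\mu_ie_i^a)^{1/a}=N^{1/a}R$. Let $a<1$. At most one firm has $\mu_i>1/2$, and it has $e_i\le2^{1/a}R$. By part 1, every other firm has $\mu_ie_i=R^ae_i^{1-a}\le R^{a^2}(4Y_i)^{1-a^2}$. ∎

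*Proof of Theorem 1, part 1.* Let $c$ be the constant in Lemma 1, and let $\mathbb E\beta_i$ tend to $B_i$. Lemma 2 and Hölder's inequality give
$$\mathbb ER\le8c\,B_1^{\gamma_0}B_2^{1-\gamma_0}.$$
If $a\ge1$, then $\mathrm{CE}\le2\,\mathbb ER$, and $c\le10$ for a metric. If $a<1$, a second use of Hölder's inequality gives
$$\mathrm{CE}\lesssim\mathbb ER+(\mathbb ER)^{a^2}B_2^{1-a^2}\lesssim B_1^{a^2\gamma_0}B_2^{1-a^2\gamma_0}.\qquad∎$$

### 3.2 Gambling and Hedging

Our examples apply to more general demand. A *scale-free rule* for two firms gives the firm with the larger error a share $\psi(y)$, where $y\in[1,\infty]$ is the ratio of the errors and $0/0=1$. We require that $\psi$ is nonincreasing, $\psi(1)=1/2$, and $\psi(y)\to\psi(\infty)=0$ as $y\to\infty$. The error-based rule is $\psi(y)=1/(1+y^a)$.

Fix integers $m_1\ge2m_2\ge2$ and put $k=m_1/m_2$. Fix reals $2\le x\le L$ and $0<\pi,\eta\le1/8$. We allow distances above $1$ for convenience, since rescaling $d$ changes neither shares nor equilibria.

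**Models.** There is a model $f$, and a pair of models $u_z,u'_z$ for each nonzero $z\in\mathbb R/\mathbb Z$. The two members of a pair are at distance $1$. Members of different pairs are at distance $x$. The model $f$ is at distance $L$ from all others.

**Target.** With probability $\pi$, the target is $f$ and we set $z=0$. Otherwise $z$ is uniform, and the target is *common* with probability $1-\eta$ and *rare* with probability $\eta$. The common target is $u_z$. There are two variants for the rare target.

- In the *gambling variant*, it is $u'_z$.
- In the *hedging variant*, it is an additional model $v_z$, at distance $L-1$ from $u'_z$ and at distance $L$ from all other models.

The first variant is an ultrametric. The second comes from an ultrametric by shortening some edges from $L$ to $L-1$. It is a metric because all its nonzero distances lie in $[1,L]$. Let $\Delta\in\{1,L\}$ be the distance between $u_z$ and the rare target.

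**Data.** For each $n\in\mathbb N$, the state includes $m_2+1$ elements of $\mathbb R/\mathbb Z$ that are uniform subject to summing to $z$, independently over $n$. For each $n$, a data point reveals one of these elements and its index, chosen uniformly and independently. From any $m_2$ points, the revealed elements are independent of the target. From $m_2+1$ points, they determine $z$ almost surely. In addition, if the target is rare, each point independently carries a *flag* naming the target, with probability $1/m_1$.

**Lemma 3.** *Suppose that $\pi\ge2\psi(x)$. In the gambling variant, suppose that $\eta\ge16k\psi(L)$. In the hedging variant, suppose that the rule is error-based with $a\ge1$, and that $\eta\ge32L\psi(L)$. Then, up to null sets, the unique equilibrium is as follows.*

- *A firm that knows the target outputs it.*
- *Otherwise, the laggard outputs $f$ and the leader outputs $u'_z$.*

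*In this equilibrium $\mathrm{CE}\ge\frac12\max\{1,L\psi(L)\}$. Moreover,*
$$\tfrac x2\le B(m_2),\qquad \tfrac{\eta\Delta}5\le B(m_1),\qquad B(m)\le\begin{cases}x+\pi L+\eta\Delta,&m\le m_2,\\ \eta\Delta e^{-m/m_1},&m>m_2.\end{cases}$$

The proof of this lemma, and all later omitted proofs, are in Appendix A. Note that the leader knowingly outputs a model that is wrong in the common state.

*Proof of Theorem 1, part 2.* Use the gambling variant with $m_1=2$, $m_2=1$ and $x$ large. Set $\pi=2\psi(x)$, $L=x/\psi(x)\asymp x^{1+a}$ and $\eta=32\psi(L)$. Lemma 3 gives $B_2\asymp x$ and $B_1\asymp x^{-a(1+a)}$. Hence
$$\mathrm{CE}\gtrsim\max\{1,x^{1-a^2}\}=x^{1-\min\{1,a^2\}}\asymp B_1^\gamma B_2^{1-\gamma}.\qquad∎$$

Sharper demand steers consumers to the better model, but it also rewards gambling. The customer who switches after each mistake strikes the best balance among all scale-free rules.

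**Theorem 2.** *For every scale-free rule, there are two-firm problems with a metric $d$, i.i.d. data and arbitrarily large $B_2/B_1$ whose unique equilibrium has $\mathrm{CE}\ge B_1^{1/3}B_2^{2/3}/21$.*

Next consider who should receive a corpus. If errors are deterministically $m^{-r}$ and $a\ge1$, giving it to the leader is within a factor of two of the best choice for consumers. With strategic models there is no such bound.

**Corollary 1.** *For every $a>0$ and $M>0$, there is a problem with the following property. The firms hold two and one i.i.d. points, and one further point is publicly allocated before models are chosen. Equilibrium consumer error is at least $M$ times larger when the leader receives this point than when the laggard does.*

### 3.3 Power-Law Learning Curves

In the example for Theorem 1, one extra point improves the Bayes error enormously. Under a power law, a large advantage requires much more data. This makes it harder for the laggard to see something that the leader misses. Define
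$$\sigma_1=\frac{ra(a+1)-1}{a^2+a+1},\qquad
\sigma_2=\begin{cases}r\,\dfrac{(a-2)(a+1)}{a^2-a-1},&a>2,\\[2mm]0,&a\le2,\end{cases}\qquad
\sigma=\max\{0,\sigma_1,\sigma_2\}.$$

**Theorem 3.** *Let $N=2$, $a\ge1$ and $0<r\le1$. Let $d$ be a metric, let the data be i.i.d. with $m_1\ge m_2\ge1$, and put $k=m_1/m_2$.*

1. *If $B(m_i)\le m_i^{-r}$ for $i=1,2$, then every equilibrium has $\mathrm{CE}\lesssim m_1^{-r}k^\sigma\ln(2m_1)$.*
2. *Suppose that $\sigma>0$, that $k$ is large enough in terms of $a$ and $r$, and that $m_2\ge(2k)^{a/r}$. Then some problem has $B(m)\le m^{-r}$ for all $m\ge1$, has $B(m_i)\asymp m_i^{-r}$ for $i=1,2$, and has a unique equilibrium, in which $\mathrm{CE}\gtrsim m_1^{-r}k^\sigma$.*

The exponent $\sigma_1$ is the cost of gambling and $\sigma_2$ is the cost of hedging. Both are nonpositive exactly when $a\le2$ and $ra(a+1)\le1$. In that range, consumers receive the rate predicted by the reduction in [4], up to a logarithmic factor. Outside it, the worst-case loss is a power of $k$. For example, when $a=1$ there is no polynomial loss at rate $m^{-1/2}$, but there is a loss of $k^{1/3}$ at rate $m^{-1}$.

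The upper bound needs a different deviation from Lemma 1. The leader splits its data into about $k$ blocks and runs the laggard's algorithm on each. It then imitates one of the resulting models that lies near its benchmark. Any threat missed by this simulation has probability $O(\ln(2m_1)/k)$.

## 4 Extensions and Robustness

**Many Firms.** With many rivals, each firm has a small share, and long shots become attractive even to equally informed firms.

**Theorem 4.** *Let $a>0$, and let $\bar B$ be the average Bayes error of $N\ge2$ firms. Every equilibrium has $\mathrm{CE}\lesssim N^{1/(1+a)}\bar B$. For every $N\ge3$, some problem with a metric $d$ and one i.i.d. point per firm has an equilibrium with $\mathrm{CE}\gtrsim(N/\ln N)^{1/(1+a)}\bar B$.*

**Divisible Data.** Dong et al. propose studying data that is sold by the point. Let each firm, after seeing $s_i$, buy any number of fresh i.i.d. points at price $p$ each and then choose a model. Rivals do not observe the purchase. Utility is market share minus expenditure.

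**Theorem 5.** *Let $a\ge1$, $0<r<1$ and $0<p\le1$. Suppose that, for all $\varepsilon,\delta\in(0,1]$, some algorithm attains error at most $\varepsilon$ with probability at least $1-\delta$ from $\lceil\varepsilon^{-1/r}\ln(2/\delta)\rceil$ points. Then, whatever the firms' initial data, every equilibrium has $\mathrm{CE}\lesssim N^{1/a}p^r$.*

The total market revenue is $1$, which buys $1/p$ points. For fixed $N$, equilibrium thus matches, up to a constant, the guarantee that this algorithm gives a planner who spends the entire revenue on data.

**Correlated Equilibria.** The deviation in Lemma 1 depends only on the firm's data and its intended model. The upper bounds in Theorems 1 and 4 therefore also hold when a mediator recommends models and obedience is optimal.

## 5 Future Directions

Our worst cases rely on secret sharing, and specific tasks such as binary classification may admit better exponents. We also assumed that firms can measure the distance between two models. It would be useful to know how much unlabeled data suffices in place of this assumption. Logarithmic gaps remain in Theorems 3 and 4. Finally, a seller of data could exploit the effect of its sales on the buyers' choice of models. We have not studied that design problem.

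## References

[1] O. Ben-Porat and M. Tennenholtz. Best response regression. *NeurIPS*, 2017.

[2] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[3] M. Charikar, P. Ramakrishnan, K. Wang and H. Wu. Breaking the metric voting distortion barrier. *SODA*, 2024.

[4] J. Dong, H. Elzayn, S. Jabbari, M. Kearns and Z. Schutzman. Equilibrium characterization for data acquisition games. *IJCAI*, 2019.

[5] Y. Feng, R. Gradwohl, J. Hartline, A. Johnsen and D. Nekipelov. Bias-variance games. arXiv:1909.03618.

[6] R. Frongillo, R. Gomez, A. Thilagar and B. Waggoner. Efficient competitions and online learning with strategic forecasters. *EC*, 2021.

[7] A. Ginart, E. Zhang, Y. Kwon and J. Zou. Competing AI: how does competition feedback affect machine learning? arXiv:2009.06797.

[8] N. Immorlica, A. T. Kalai, B. Lucier, A. Moitra, A. Postlewaite and M. Tennenholtz. Dueling algorithms. *STOC*, 2011.

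[9] M. Jagadeesan, M. I. Jordan, J. Steinhardt and N. Haghtalab. Improved Bayes risk can yield reduced social welfare under competition. arXiv:2306.14670.

[10] K. C. Lichtendahl and R. L. Winkler. Probability elicitation, scoring rules, and competition among forecasters. *Management Science*, 53, 2007.

[11] Y. Mansour, A. Slivkins and Z. S. Wu. Competing bandits: learning under competition. *ITCS*, 2018.

[12] M. Monroe, A. Thilagar, M. Hsu and R. Frongillo. Hedging and approximate truthfulness in traditional forecasting competitions. *AAAI*, 2025.

[13] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62, 2015.

[14] A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

## A Omitted Proofs

### Proof of Lemma 3

When the target is rare, the laggard sees a flag with probability $q=1-(1-1/m_1)^{m_2}\in[1/(2k),1/2]$. The leader sees none with probability $(1-1/m_1)^{m_1}\ge1/4$. We show that each prescribed action is the unique best response to the other firm's strategy.

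*A firm that knows the target.* Zero error is always weakly best. It is strictly best here because the rival has zero error with positive probability.

*The laggard without a flag.* Compare $f$ with any other model. When $z\ne0$, that model almost surely has the wrong index. The comparison in each state is as follows.

- If the target is $f$, then $f$ earns $1/2$ and the alternative earns $0$.
- If the target is common, the leader has error $1$, so the alternative earns at most $\psi(x)$.
- If the target is rare, the two choices earn the same. In the gambling variant both earn $0$. In the hedging variant both have error $L$.

Up to normalization, the advantage of $f$ is at least $\pi/2-(1-\pi)\psi(x)>0$.

*The leader without a flag, when $z\ne0$.* Up to normalization, the common target has posterior weight $1-\eta$, and the rare target has weight in $[\eta/4,\eta]$. The laggard has error $L$ unless it saw a flag. Moving from $u_z$ to $u'_z$ therefore costs $(1-\eta)\psi(L)$ in the common state.

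In the gambling variant, the move gains $1/2$ in the rare state if the laggard saw a flag, and loses nothing there otherwise. Its weighted gain is at least $\eta q/8\ge\eta/(16k)$, which exceeds the cost. Any third model is weakly worse than $u'_z$ in the common state and strictly worse in the rare state.

In the hedging variant, consider the rare state. If the laggard saw a flag, both models earn $0$. If it did not, the move gains
$$\tfrac12-\psi\Big(\frac L{L-1}\Big)\ge\frac1{2(2L-1)}\ge\frac1{4L},$$
where we used $a\ge1$. The weighted gain is at least $\eta/(32L)$, which again exceeds the cost. Compared with $u'_z$, the model $v_z$ loses $(1-\eta)(1/2-\psi(L))\ge7/32$ in the common state, and gains at most $\eta\le1/8$ in the rare state. Every remaining model is weakly worse than $u_z$ in both states.

The profile is thus an equilibrium. In a two-player constant-sum game, every equilibrium strategy is a best response to every equilibrium strategy of the rival. Uniqueness follows.

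The common state has probability at least $1/2$, and the errors there are $1$ and $L$. This gives the bound on $\mathrm{CE}$. In that state, any rule using $m_2$ points has error at least $x$ almost surely, so $B(m_2)\ge x/2$.

For a leader with $z\ne0$ and no flag, the common and rare targets each have unconditional weight at least $(1-\pi)\eta/4\ge\eta/5$. They are at distance $\Delta$, so the triangle inequality gives $B(m_1)\ge\eta\Delta/5$.

For the upper bounds on $B(m)$, output a fixed $u_{z_0}$ if $m\le m_2$. If $m>m_2$, output the target when it is known and $u_z$ otherwise. ∎

### Proof of Theorem 2

Put $v(y)=\max\{1,y\psi(y)\}$, so that $v(y)/y\to0$. Use the gambling variant with $m_1=2$, $m_2=1$ and
$$\pi=2v(x)/x,\qquad L=L(x)=x^2/v(x),\qquad\eta=32v(L)/L.$$
For large $x$ we have $L\ge x$, and Lemma 3 applies. It gives $x/2\le B_2\le4x$, $B_1\le\eta$ and $\mathrm{CE}\ge v(L)/2$. Hence $B_2/B_1\to\infty$ and
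$$\frac{\mathrm{CE}^3}{B_1B_2^2}\ge\frac{v(L)^2}{4096\,v(x)}.$$
There are arbitrarily large $x$ with $v(L(x))^2\ge v(x)/2$. Otherwise $v(L(x))<v(x)/2$ for all large $x$, and iterating $x\mapsto L(x)$ would contradict $v\ge1$. For such $x$, the displayed ratio is at least $1/8192>21^{-3}$. ∎

### Proof of Corollary 1

Use the gambling variant with $m_1=3$, $m_2=1$, $\pi=2\psi(x)$, $L=x/\psi(x)$ and $\eta=48\psi(L)$. If the leader receives the point, Lemma 3 gives $\mathrm{CE}\ge1/2$.

If the laggard receives it, both firms hold two points. Theorem 1 then gives $\mathrm{CE}\lesssim B(2)\le\eta$ in every equilibrium, and $\eta\to0$ as $x\to\infty$. An equilibrium exists in this case: each firm outputs the target when it is known and $u_z$ otherwise. Indeed, leaving $u_z$ loses $(1-\eta)/2$ and gains at most $\eta$. ∎

### Proof of Theorem 3, Part 1

Choose benchmarks with $\mathbb E\beta_i\le2m_i^{-r}$. Write $g=g_1$, $\beta=\beta_1$ and $\mu(y)=\mu_1(y)$. Define $w_s(y)=\min\{1,(s/y)^a\}$, with $w_s(0)=1$.

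**Step 1: simulation.** The leader forms $J=\lfloor k\rfloor$ disjoint blocks of $m_2$ points. It runs the laggard's equilibrium strategy on each block with fresh randomness, obtaining *copies* $h^1,\dots,h^J$.

Let $\mathcal F$ be the information in the leader's data, $h_1$ and the copies. Given $\theta$, the copies are i.i.d. with the law of $h_2$, and $h_2$ is independent of $\mathcal F$. Let $\nu$ be the law of $e_2$ given $\theta$. Let $\hat\nu$ be the empirical law of the copies' errors.

We use the relative deviation bounds of Vapnik and Chervonenkis [2, Theorem 5.1]. Applied to intervals, they say that with probability at least $1-2\delta$, every interval $I$ satisfies
$$\nu(I)-\hat\nu(I)\le2\sqrt{\tau\nu(I)},\qquad\hat\nu(I)-\nu(I)\le2\sqrt{\tau\hat\nu(I)},$$
where $\tau=(2\ln(2J+1)+\ln(4/\delta))/J$. Take $2\delta=m_1^{-2}$, call this event $\mathcal G$, and put $\lambda=4\tau$. Then $1/m_1\le\lambda\lesssim\ln(2m_1)/k$.

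On $\mathcal G$, we have $\nu(I)\le2\hat\nu(I)+\lambda$ and $\hat\nu(I)\le2\nu(I)+\lambda$. Integrating over level sets gives
$$\nu[\varphi]\le2\hat\nu[\varphi]+\lambda,\qquad\hat\nu[\varphi]\le2\nu[\varphi]+\lambda\tag{4}$$
for every $[0,1]$-valued function $\varphi$ whose superlevel sets are intervals.

Put $D=d(h_1,g)$, $\rho=\mathbb E[\beta\mid\mathcal F]$ and $\xi=\Pr[\mathcal G^c\mid\mathcal F]$. In Steps 2 and 3, we condition on $\mathcal F$ and assume that $D>K\rho$ and $\xi\le1/4$. The constant $K\ge32$ is chosen in Step 3 and depends only on $a$.

Call a copy *near* if it is within $D/4$ of $g$, and let $\phi$ be the fraction of near copies. The leader's deviation is to output a uniformly random near copy, or $g$ if there is none. Let $e'$ be the resulting error. Let $\Gamma_\theta$ be the expected gain in share given $\mathcal F$ and $\theta$. The leader can use this deviation on any event in $\mathcal F$, so almost surely
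$$\mathbb E[\Gamma_\theta\mid\mathcal F]\le0.\tag{5}$$

**Step 2: gains.** Call $\theta$ *typical* if $\mathcal G$ holds and $\beta\le D/8$. By Markov's inequality, this has conditional probability at least $1/2$.

For typical $\theta$, we have $e'\le3D/8$ and $e_1\ge7D/8$. By (2), the realized gain is at least $\frac12\mu(e')(1-\mu(e_1))\ge0$. If $e_2\ge D/8$, then $\mu(e')\ge1/(1+3^a)$ and $1-\mu(e_1)\gtrsim w_D(e_2)$. Hence
$$\nu[w_D\mathbf 1_{[D/8,\infty)}]\lesssim\Gamma_\theta.\tag{6}$$

If $e'\le e_2\le3D/8$, the gain is at least $1/8$. All near copies have error at most $3D/8$, and the deviation picks one of them uniformly. So the mean of $\hat\nu([e',3D/8])$ is at least $\phi/2$. By (4),
$$\phi/2\le16\,\Gamma_\theta+\lambda.\tag{7}$$

Let $\ell_j=d(h^j,g)$ and $H(s)=\frac1J\sum_jw_s(\ell_j)$. For typical $\theta$, a copy that is not near has error in $[D/8,\ 3\ell_j/2]$. Also $w_s\le(s/D)^aw_D$ for $s\ge D$. Therefore (4), (6) and (7) give, for all $s\ge D$,
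$$H(s)\lesssim\phi+\hat\nu[w_s\mathbf 1_{[D/8,\infty)}]\lesssim(s/D)^a\,\Gamma_\theta+\lambda.$$

The function $H$ is determined by $\mathcal F$. We may thus average over typical $\theta$, replacing $\Gamma_\theta$ by $\Gamma=\mathbb E[\Gamma_\theta\mathbf 1_{\text{typical}}\mid\mathcal F]$. Put $\alpha=\min\{1,2/a\}$. Since $H\le1$,
$$H(s)\lesssim\min\{1,(s/D)^a\Gamma\}+\lambda\le(s/D)^2\,\Gamma^\alpha+\lambda\qquad(s\ge D).\tag{8}$$

**Step 3: losses.** Suppose that $\mathcal G$ holds and $\beta>D/8$. Put $s=\beta+D\le9\beta$. Both $e_1$ and $e'$ lie in $[\beta-D,\ s]$. We claim that
$$\mu(e_1)-\mu(e')\lesssim(D/s)\,w_s(e_2).$$
If $\beta\le2D$, then $D/s\ge1/3$, and the left side is at most $1-\mu(e')\le w_s(e_2)$. If $\beta>2D$, the interval has length $2D$ and lies in $[s/3,s]$. On it, the derivative of $\mu$ has magnitude $a\mu(y)(1-\mu(y))/y\le3a\,w_s(e_2)/s$. This proves the claim.

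Since $\ell_j\le\mathrm{err}(h^j)+\beta\le2\max\{\mathrm{err}(h^j),s\}$, we have $\hat\nu[w_s]\le2^aH(s)$. By (4) and (8),
$$-\Gamma_\theta\lesssim\frac Ds\Big(\frac{s^2}{D^2}\Gamma^\alpha+\lambda\Big)\lesssim\frac\beta D\,(\Gamma^\alpha+\lambda).$$
Outside $\mathcal G$, the loss is at most $1$. Thus (5) gives
$$\Gamma\le C\,(\rho/D)(\Gamma^\alpha+\lambda)+\xi,$$
where $C$ depends only on $a$. Take $K=\max\{32,2C\}$. If $\alpha=1$, the term in $\Gamma$ on the right can be absorbed on the left. If $\alpha<1$, either that term is at most $\Gamma/2$, or $\Gamma\lesssim(\rho/D)^{1/(1-\alpha)}$. Together with (6), this yields
$$\mathbb E\big[w_D(e_2)\mathbf 1_{\{\text{typical},\ e_2\ge D/8\}}\mid\mathcal F\big]\lesssim\frac{\lambda\rho}D+\xi+\mathbf 1_{a>2}\Big(\frac\rho D\Big)^{a/(a-2)}.\tag{9}$$

**Step 4: combining the two firms' incentives.** Since $W\le2R$, it suffices to bound $\mathbb ER$. Let
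$$\mathcal E=\mathcal G\cap\{\xi\le1/4\}\cap\{e_2\ge e_1>2K(\beta+\rho)\}.$$
The first two conditions fail with total probability at most $5m_1^{-2}$. If $e_2<e_1$, then $R\le4Y_1$ by Lemma 2. If $e_1\le2K(\beta+\rho)$, then $R$ obeys the same bound as $e_1$. Lemma 1 therefore gives $\mathbb E[R\mathbf 1_{\mathcal E^c}]\lesssim m_1^{-r}$.

On $\mathcal E$, the triangle inequality gives $e_1/2\le D\le2e_1$. Hence $D>K\rho$, the state is typical, $e_2\ge D/2$, and $D/4\le R\le2D$. Also $\mu_2\le1/2$, so Lemma 2 gives $e_2\lesssim Y_2^{1+a}/D^a$. It follows that $w_D(e_2)\gtrsim(D/Y_2)^{a+a^2}$ on $\mathcal E$, and so
$$\mathbf 1_{\mathcal E}\lesssim(Y_2/D)^{1-\gamma_0}\big(w_D(e_2)\mathbf 1_{\mathcal E}\big)^{\gamma_0}.$$

Put $V=D\Pr[\mathcal E\mid\mathcal F]$ and $y=\mathbb E[Y_2\mid\mathcal F]$. Wherever $V>0$, the conditional Hölder inequality, (9) and $D\le1$ give
$$V\lesssim y^{1-\gamma_0}\Big(\lambda\rho+\xi+\mathbf 1_{a>2}\,\rho^{a/(a-2)}D^{-2/(a-2)}\Big)^{\gamma_0}.$$
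Suppose that $a>2$ and the last term in the parentheses is the largest. Replace $D$ by $V\le D$ and solve for $V$. This gives $V^{a^2-a-1}\lesssim\rho\,y^{(a+1)(a-2)}$. With $\gamma_1=1/(a^2-a-1)$, we obtain in all cases
$$V\lesssim(\lambda\rho+\xi)^{\gamma_0}y^{1-\gamma_0}+\mathbf 1_{a>2}\,\rho^{\gamma_1}y^{1-\gamma_1}.$$

Finally, $\mathbb E\rho\lesssim m_1^{-r}$, $\mathbb Ey\lesssim m_2^{-r}$ and $\mathbb E\xi\le m_1^{-2}\le\lambda m_1^{-r}$. By Hölder's inequality,
$$\mathbb E[R\mathbf 1_{\mathcal E}]\le2\,\mathbb EV\lesssim m_1^{-r}\big(\lambda^{\gamma_0}k^{r(1-\gamma_0)}+\mathbf 1_{a>2}\,k^{r(1-\gamma_1)}\big)\lesssim m_1^{-r}k^\sigma\ln(2m_1).\qquad∎$$

### Proof of Theorem 3, Part 2

Apply Lemma 3 with $\pi=2\psi(x)$ and $L=x/\psi(x)\asymp x^{1+a}$, choosing the remaining parameters as follows.

- If $\sigma=\sigma_1$, use the gambling variant with $x=k^{(1+r)\gamma_0}$ and $\eta=16k\psi(L)\asymp k^{-\sigma_1}$.
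- Otherwise $a>2$. Use the hedging variant with $x=k^{r/(a^2-a-1)}$ and $\eta=32L\psi(L)\asymp L^{1-a}$.

The hypotheses of the lemma hold for large $k$. In both cases, direct substitution gives
$$x\le k,\qquad k^r/x=k^\sigma,\qquad\eta\Delta\asymp xk^{-r}.$$
Since $e^{-t}\le t^{-r}$ for $t>0$, the lemma gives a constant $C\ge1$ with $B(m)\le Cx(m_2/m)^r$ for all $m\ge1$. It also gives matching lower bounds, up to constants, at $m_1$ and $m_2$.

Divide all distances by $Cxm_2^r$. The diameter is then at most $1$, because $L/x=1+x^a\le(2k)^a\le m_2^r$. The learning curve is as required, and
$$\mathrm{CE}\ge\frac1{2Cxm_2^r}=\frac{m_1^{-r}k^\sigma}{2C}.\qquad∎$$

### Proof of Theorem 4

*Upper bound.* Let $\bar Y$ be the average of the $Y_i$, and suppose that $R>0$. More than $N/2$ firms have $Y_i\le2\bar Y$, and at most one firm has $\mu_i>1/2$. So at least $\lfloor N/2\rfloor\ge N/3$ firms have both $Y_i\le2\bar Y$ and $\mu_i\le1/2$.

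One of these firms has $\mu_i\le3/N$, that is, $e_i\ge(N/3)^{1/a}R$. Part 1 of Lemma 2 then gives
$$R\le8(3/N)^{1/(a(1+a))}\,\bar Y.$$
Substitute this into part 3 of Lemma 2. For $a<1$, also use $\sum_iY_i^{1-a^2}\le N\bar Y^{1-a^2}$. For every $a$, the result is $W\lesssim N^{1/(1+a)}\bar Y$. Lemma 1 completes the proof.

*Lower bound.* Put $\varepsilon=\ln(2N)/(N-1)<1$, $t=\varepsilon^{1/(1+a)}$ and $q=t^a/4$.

Models are pairs $(v,j)\in[0,1]\times[0,2]$. Two models with different first coordinates are at distance $1$. Two distinct models with the same first coordinate are at distance $\varepsilon$ if both second coordinates are at most $1$, and at distance $t$ otherwise. This is an ultrametric.

The target $(v,j)$ has $v$ uniform. With probability $q$ it is *hard*, and $j$ is uniform on $(1,2]$. Otherwise it is *easy*, and $j$ is uniform on $[0,1]$.

A data point consists of a hint $u\in[0,1]$ and a candidate model. It is *lucky* with probability $\varepsilon$ if the target is easy, and never if the target is hard. In a lucky point, the candidate is the target and $u$ is independently uniform. In an unlucky point, $u=v$ and the candidate is independently uniform on $[0,1]^2$. In every case the point is uniform on $[0,1]^3$. It therefore reveals nothing about hardness or about which firms are lucky.

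Suppose that every firm outputs its candidate. Each then earns $1/N$ conditionally on its data. A model whose first coordinate differs from $u$ is never better than the candidate. A model with first coordinate $u$ almost surely has positive error, and has error $t$ if the target is hard. It earns nothing if a rival is lucky. Its expected share is thus at most
$$\frac{q\,t^{-a}}{N-1}+(1-\varepsilon)^{N-1}\le\frac1{4(N-1)}+\frac1{2N}\le\frac1N.$$
The profile is an equilibrium.

On hard targets every firm has error $1$, so $\mathrm{CE}\ge q$. Outputting $(u,0)$ shows that $\bar B\le qt+2\varepsilon\le3\varepsilon$. Hence $\mathrm{CE}\ge\varepsilon^{-1/(1+a)}\bar B/12$. ∎

### Proof of Theorem 5

Fix $\varepsilon,\delta\in(0,1]$ and let $m=\lceil\varepsilon^{-1/r}\ln(2/\delta)\rceil$. Consider the following deviation for Firm $i\in\{1,2\}$. It follows its strategy, but also buys $m$ further points and trains a benchmark $g_i$ on them. It switches to $g_i$ exactly when $d(h_i,g_i)>\kappa\varepsilon$.

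With probability at least $1-2\delta$, both benchmarks have error at most $\varepsilon$. On this event, (1) shows that a firm switches only if $e_i>\varepsilon$, so neither deviation loses share.

Suppose in addition that $R>\kappa^2\varepsilon$. Then $e_i>\kappa^2\varepsilon$, so (1) forces a switch. Each firm, deviating alone, obtains a share of at least $1/(1+(\varepsilon/R)^a)\ge4/5$. Since $\mu_1+\mu_2\le1$, the two gains sum to at least $3/5$. In every state, they sum to at least $-1$.

Adding the two equilibrium conditions gives
$$\tfrac35\big(\Pr[R>\kappa^2\varepsilon]-2\delta\big)-2\delta\le2pm,$$
and therefore $\Pr[R>\kappa^2\varepsilon]\le6(pm+\delta)$.

For $\varepsilon\in[p^r,1]$, take $\delta=u=p\varepsilon^{-1/r}$. Then $pm\le u\ln(2/u)+p$. Since $R\le1$, integrating over $\varepsilon$ gives
$$\mathbb ER\le\kappa^2\Big(p^r+6p+6r\,p^r\int_0^1\big(1+\ln(2/u)\big)u^{-r}\,du\Big)\lesssim p^r.$$
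The integral is finite because $r<1$. Finally, $W\le N^{1/a}R$ by Jensen's inequality, as in Lemma 2. ∎
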